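\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\re}{\operatorname{Re}}
\begin{document}
\title{On the overlap times in queues with dependence under an analytic copula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the Laplace--Stieltjes transform of the steady-state maximum and minimum overlap times in a stable single-server queue in which each service time is linked to the next interarrival time by a copula. Service times are general, interarrival times are matrix-exponential, and the copula has to be analytic near one edge of the unit square. This covers the Frank, Plackett and Ali--Mikhail--Haq copulas with any parameter, and the Clayton copula with any positive parameter. The transform is a regularized product over the roots and poles of an explicit kernel, and the known Farlie--Gumbel--Morgenstern formula is a case with one root. We show that analyticity cannot be replaced by infinite differentiability. For Poisson arrivals, we characterize the copulas that give a finite product for every service distribution. For other copulas we obtain an approximation with an error bound, when service times have finite variance.
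\end{abstract}

\noindent\textbf{Keywords}: Queues, overlap times, copulas, Wiener--Hopf factorization, infinite products

\section{Introduction}
The overlap time of two customers is the time during which both are in the system. It measures exposure when an infection may spread in a queue \cite{newman}. The largest overlap time of a customer was analyzed in \cite{palomo} for the $M/M/1$ queue and in \cite{boxpen} for the $G/G/1$ queue. Dimitriou \cite{dim} then let a service time and the next interarrival time be dependent. His main result \cite[Theorem 2]{dim} gives the Laplace--Stieltjes transform (LST) and the mean of the maximum overlap time in the $M/G/1$ queue under the Farlie--Gumbel--Morgenstern (FGM) copula, in terms of one root of a kernel. He reduces Erlang arrivals to a finite linear system. The FGM copula describes only weak dependence, since its Spearman coefficient lies in $[-1/3,1/3]$. One motivation for it in \cite{dim} is that it approximates the Frank and Plackett copulas to first order. Here we solve the model for those copulas themselves, and for many others.

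The difficult ingredient is the waiting time, whose tail is a ruin probability. It has been found for the FGM copula with Poisson arrivals \cite{cossette}, and for pairs with a rational joint transform \cite{badila}. For general copulas there are Spitzer's identity, which involves all convolution powers of the increment \cite[Chapter VIII]{asm}, tail asymptotics \cite{albteu}, and comparisons in the increasing convex order \cite{muller}.

Products over roots are known for the Wiener--Hopf factors when the jumps on one side have a rational transform \cite{lewis} or are bounded \cite{kp}, and when the jumps on both sides are positive discrete mixtures of exponentials \cite{kkp}. The idea of continuing a factor analytically and then factoring it comes from this literature; it is stated as an informal principle in \cite{kp}. Our increments are in general in none of these classes. Their right tail is unrestricted. Their left tail is an infinite series of exponential polynomials, whose terms may change sign and which need converge only far from the origin.

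\subsection{Our contribution}
\begin{itemize}
\item Theorem \ref{main} gives the LST of the maximum overlap time for general service times, matrix-exponential interarrival times and every copula satisfying condition (A) below. It also gives the mean when $E(S^2)<\infty$. For Poisson arrivals and a stronger form of (A), Theorem \ref{poisson} simplifies the product and locates the roots. The LST of \cite[Theorem 2]{dim} is a special case.
\item The formula can fail for a copula with a positive $C^\infty$ density (Proposition \ref{smooth}). For Poisson arrivals, we determine all copulas for which a finite product suffices for every service distribution (Theorem \ref{finite}).
\item When $E(S^2)<\infty$, the LST under any copula is a limit of the LSTs of Theorem \ref{main}, with an explicit error (Theorem \ref{approx}). For Poisson arrivals and right tail monotone dependence, we compare the waiting time with that of the ordinary $M/G/1$ queue in the usual stochastic order (Theorem \ref{order}).
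\end{itemize}

We now describe the model. Customers are served in order of arrival. Let $S_n$ be the service time of customer $n$, $A_n$ the time until the next arrival, and $W_n$ the waiting time. The pairs $(S_n,A_n)$ are independent copies of $(S,A)$, and throughout
\[
X=S-A,\qquad \mu=E(A)-E(S)>0,\qquad \rho=E(S)/E(A),\qquad \phi_S(s)=E(e^{-sS}).
\]
The distribution function $F$ of $S$ is otherwise arbitrary. The distribution function $G$ of $A$ is \emph{matrix-exponential of order $d$}: we have $\bar G(x):=1-G(x)=\alpha e^{Bx}\beta$ and $\bar G(0)=1$, where $\alpha,\beta$ are vectors and the $d\times d$ matrix $B$ has eigenvalues $-\lambda_1,\dots,-\lambda_d$ with $\re\lambda_i>0$. This includes all phase-type distributions on $(0,\infty)$. Given a copula $C$, let $(U,1-Z)$ have distribution function $C$, and put $S=F^{-1}(U)$, $A=G^{-1}(1-Z)$. Our analyticity assumption is the following.

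\medskip
\noindent\textbf{Condition (A).} There are $\delta\in(0,1]$ and $a_k\in L^1(0,1)$ with $\sum_{k\ge1}\|a_k\|_1\delta^k<\infty$ such that, for almost every $u$,
\[
P(Z\le z\mid U=u)=\sum_{k\ge1}a_k(u)z^k,\qquad 0\le z\le\delta .
\]

The left side is $1-\partial_uC(u,1-z)$. By Cauchy's estimates, (A) holds if $\partial_uC(u,v)$ is analytic in $v$ and bounded on a disc $|v-1|<r$, uniformly in $u$. Any $\delta\le 1$ with $\delta<r$ will then do. This covers polynomial copulas, such as the FGM and Bernstein copulas, and checkerboard copulas. It also covers the following families \cite{nelsen}.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{l|l}
\text{Copula}&\partial_uC(u,v)\\ \hline
\text{Frank, }\theta\ne0&\dfrac{e^{-\theta u}(e^{-\theta v}-1)}{e^{-\theta}-1+(e^{-\theta u}-1)(e^{-\theta v}-1)}\\
\text{Plackett, }\theta>0&\dfrac12-\dfrac{1+(\theta-1)u-(\theta+1)v}{2\sqrt{(1+(\theta-1)(u+v))^2-4\theta(\theta-1)uv}}\\
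\text{Ali--Mikhail--Haq (AMH), }|\theta|\le1&\dfrac{v(1-\theta(1-v))}{(1-\theta(1-u)(1-v))^2}\\
\text{Clayton, }\theta>0&\bigl(1+u^\theta(v^{-\theta}-1)\bigr)^{-1-1/\theta}
\end{array}
\]
Indeed, at $v=1$ the Frank denominator is $(e^{-\theta}-1)e^{-\theta u}$, the Plackett radicand is $(\theta-(\theta-1)u)^2$, and the AMH denominator and the Clayton base equal $1$. All are bounded away from zero for $u\in[0,1]$.

Section \ref{smax} treats the maximum overlap time and Section \ref{smin} the minimum. Section \ref{sgen} deals with copulas that need not satisfy (A), and Section \ref{snum} contains an example.

\section{The maximum overlap time}\label{smax}
We start, as in \cite{dim}, from the following decomposition.

\begin{lemma}[{\cite[Lemma 2.2]{boxpen}}]\label{dec}
The maximum overlap time of customer $n$ is
\[
M_n=\max(W_n,W_{n+1})=W_n+[S_n-A_n]^+ .
\]
\end{lemma}

The two terms are independent, because $W_n$ is a function of the earlier pairs. Let $W$ and $M$ be the steady-state variables, with $W$ independent of $(S,A)$, and let $w(s)$ and $m^+(s)$ be their LSTs. Define
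\[
\kappa(s)=E(e^{-s[S-A]^+})\quad(\re s\ge0),\qquad N(s)=\int_0^\infty e^{sx}P(A-S>x)\,dx\quad(\re s\le0).
\]
Then $m^+=w\kappa$. On the imaginary axis, the kernel $K(s)=E(e^{-sX})$ satisfies
\begin{equation}\label{kernel}
K(s)=\kappa(s)+sN(s).
\end{equation}
Whenever $N$ has a meromorphic continuation, \eqref{kernel} defines $K$ for $\re s\ge0$. Under (A) the continuation is the series \eqref{series} below. For $t>0$ put
\[
e_t(s,z)=\prod_{j=0}^d\Bigl(1-\frac{s}{z+jt}\Bigr)^{(-1)^j\binom dj},\qquad
\ell_t(z)=\sum_{j=0}^d\frac{(-1)^j\binom dj}{z+jt}=\frac{d!\,t^d}{z(z+t)\cdots(z+dt)} .
\]
As $t\to\infty$ these tend to $1-s/z$ and $1/z$. They are versions of those two expressions that can be multiplied, or summed, over infinitely many $z$.

\begin{theorem}\label{main}
Let $A$ be matrix-exponential of order $d$, let $\rho<1$, and let $C$ satisfy (A). Then $K$ is meromorphic in $\re s>0$, and each of its poles has the form $n_1\lambda_1+\dots+n_d\lambda_d$ with integers $n_i\ge0$. Let $p$ run over these poles, and $\tau$ over the roots of $K(s)=1$ in $\re s>0$, both with multiplicity. For $\re s\ge0$, with $s$ different from $0$ and from the roots and poles,
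\begin{equation}\label{mainlst}
m^+(s)=\frac{\mu s\,\kappa(s)}{K(s)-1}\ \lim_{t\to\infty}\frac{\prod_\tau e_t(s,\tau)}{\prod_p e_t(s,p)} .
\end{equation}
If $E(S^2)<\infty$, then for every $t>0$,
\begin{equation}\label{mainmean}
E(M)=\frac{E(X^2)}{2\mu}+E([X]^+)+\sum_\tau\ell_t(\tau)-\sum_p\ell_t(p)+\varepsilon_t,\qquad|\varepsilon_t|\le\frac{2^{d-1}}t .
\end{equation}
For fixed $t$, the products and sums converge absolutely.
\end{theorem}

The bound on $\varepsilon_t$ does not depend on the copula, the service distribution or the load.

The method of \cite{dim} would lead here to infinitely many unknown constants. We control the growth of the unknown function instead. Write $T(r,f)$ for the Nevanlinna characteristic of a meromorphic function $f$, that is, the mean of $\log^+|f|$ on $|s|=r$ plus the integrated counting function of its poles. We use three standard facts \cite[Chapter 1]{hayman}.
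\begin{itemize}
\item[(N1)] $T(r,fg)\le T(r,f)+T(r,g)$ for $r\ge 1$, and $T(r,1/f)=T(r,f)$ if $f(0)=1$.
\item[(N2)] $f$ is rational if and only if $T(r,f)=O(\log r)$.
\item[(N3)] (Hadamard's theorem.) Let $f(0)=1$ and $T(r,f)=O(r^c)$ for some $c<d+1$. Then the zeros $\tau$ and poles $p$ of $f$ satisfy $\sum|\tau|^{-d-1}+\sum|p|^{-d-1}<\infty$, and, for a polynomial $Q$ of degree less than $d$,
\[
\frac{f'(s)}{f(s)}=Q(s)+\sum_p\Bigl(\frac1{p-s}-\sum_{i=0}^{d-1}\frac{s^i}{p^{i+1}}\Bigr)-\sum_\tau\Bigl(\frac1{\tau-s}-\sum_{i=0}^{d-1}\frac{s^i}{\tau^{i+1}}\Bigr).
\]
\end{itemize}

We also need some classical facts on random walks \cite[Chapters VIII and X]{asm}, which hold for any copula. We have $W\stackrel d=[W+X]^+$ and $\pi_0:=P(W=0)>0$, and $E(W)<\infty$ if $E(S^2)<\infty$. Moreover $w=\pi_0/(1-\chi_+)$, where $\chi_+$ is the LST of the ascending ladder height measure, of mass $1-\pi_0$. Hence
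\begin{equation}\label{wbound}
\pi_0/2\le|w(s)|\le1,\qquad\re s\ge0 .
\end{equation}
Let the idle period $I$ be distributed as $-(W+X)$ given $W+X\le0$, and put $\chi(s)=E(e^{sI})$. The identity $e^{-s[x]^+}+e^{s[-x]^+}=e^{-sx}+1$ gives $w(K-1)=\pi_0(\chi-1)$ on the imaginary axis. Dividing by $s$ and letting $s\to0$, we get $\pi_0E(I)=\mu$. Thus the function
\begin{equation}\label{Rdef}
R(s)=\frac{\chi(s)-1}{sE(I)}=\frac1\mu\int_0^\infty e^{sx}P(A-S>W+x)\,dx,\qquad\re s\le0,
\end{equation}
satisfies $R(0)=1$ and
\begin{equation}\label{wh}
w(s)\bigl(K(s)-1\bigr)=\mu sR(s),\qquad\re s=0 .
\end{equation}
It remains to find $R$.

\begin{lemma}\label{transfer}
For any copula, $N$ extends meromorphically to $\mathbb C$ if and only if $R$ does. In that case they have the same poles with the same multiplicities, all in $\re s>0$, equation \eqref{wh} holds for $\re s\ge0$, and $T(r,R)=T(r,N)+O(1)$. In particular, $R$ is rational if and only if $N$ is.
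\end{lemma}
\begin{proof}
Both functions are bounded and continuous on $\re s\le0$, so an extension has no poles there. The functions $w$, $1/w$ and $\kappa$ are analytic in $\re s>0$ and continuous up to the boundary. Hence the equation $w(\kappa-1+sN)=\mu sR$ extends either of $sN$, $sR$ to the right half-plane once the other is extended, and Morera's theorem joins the two halves. The statement on poles follows from \eqref{wbound}. For $\re s\ge0$ and $|s|\ge1$, the same equation gives $|R|\le(2+|N|)/\mu$ and $|N|\le2+2\mu|R|/\pi_0$. So $\log^+|R|-\log^+|N|$ is bounded on $|s|\ge1$, which proves the claim on $T$. The last claim follows from (N2).
\end{proof}

The next result is where the copula enters. Its proof uses no property of the service time except $S\ge0$.

\begin{proposition}\label{growth}
Under the assumptions of Theorem \ref{main}, $N$ extends meromorphically to $\mathbb C$, its poles have the form stated there, and $T(r,N)=O(r^d\log r)$. Moreover, $X$ is nonlattice.
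\end{proposition}
\begin{proof}
Fix $0<\gamma<\min_i\re\lambda_i$, and choose $x_0\ge0$ with $\bar G(x_0+y)\le\delta e^{-\gamma y}$ for all $y\ge0$. Put
\[
h_k(y)=E\bigl(a_k(U)\,\bar G(S+x_0+y)^k\bigr),\qquad\nu_k=\|a_k\|_1\delta^k .
\]
Then $|h_k(y)|\le\nu_ke^{-k\gamma y}$ and $\sum\nu_k<\infty$. Conditioning on $U$ gives $P(A-S>x_0+y)=\sum_kh_k(y)$. Therefore
\begin{equation}\label{series}
N(s)=\int_0^{x_0}e^{sx}P(A-S>x)\,dx+e^{sx_0}\sum_{k\ge1}Q_k(s),\qquad Q_k(s)=\int_0^\infty e^{sy}h_k(y)\,dy .
\end{equation}

We first show that each $Q_k$ is rational. Since $\bar G(S+x_0+y)=\alpha e^{B(S+x_0)}e^{By}\beta$ and $e^{Bx}$ is bounded for $x\ge0$, the function $h_k(y)$ is a homogeneous polynomial of degree $k$ in the $d$ coordinates of $e^{By}\beta$. Homogeneous polynomials of degree $k$ form a space of dimension $D_k=\binom{k+d-1}{d-1}$. Differentiation in $y$ acts on this space as the derivation induced by $B$. Putting $B$ in triangular form shows that the eigenvalues of this map are $-n\cdot\lambda=-\sum_in_i\lambda_i$, one for each multi-index $n$ with $|n|=k$. Let
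\[
P_k(s)=\prod_{|n|=k}\Bigl(1-\frac s{n\cdot\lambda}\Bigr).
\]
By the Cayley--Hamilton theorem, $P_k(-d/dy)h_k=0$. Integration by parts now shows that $P_kQ_k$ is a polynomial of degree less than $D_k$.

On the disc $|s+1|\le1$ we have $|Q_k|\le\nu_k/\gamma$ and $|P_k|\le(1+2/\gamma)^{D_k}$. The maximum principle, applied to $P_kQ_k/(s+1)^{D_k}$ outside this disc, gives
\begin{equation}\label{poly}
|P_k(s)Q_k(s)|\le\frac{\nu_k}\gamma\bigl[(1+2/\gamma)(1+r)\bigr]^{D_k},\qquad|s|\le r .
\end{equation}
Let $k_r=\lceil(r+1)/\gamma\rceil$. For $k>k_r$, the integral defining $Q_k$ converges for $\re s<r+1$, and $|Q_k(s)|\le\nu_k/(r+1-\re s)$ there. As $r$ is arbitrary, \eqref{series} continues $N$ to $\mathbb C$, with poles only at the points $n\cdot\lambda$.

The polynomial $\Pi=\prod_{k\le k_r}P_k$ satisfies $\Pi(0)=1$ and has degree $\sum_{k\le k_r}D_k=O(r^d)$. On $|s|\le r$ we have $|P_k|\le(1+r/\gamma)^{D_k}$. Together with \eqref{series} and \eqref{poly}, this shows that $\Pi$ and $\Pi N$ are analytic on $|s|\le r$ and bounded there by $\exp(O(r^d\log r))$. By (N1),
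\[
T(r,N)\le T(r,\Pi N)+T(r,\Pi)=O(r^d\log r).
\]

Finally, $\bar G$ is monotone, analytic and not identically zero, so it is positive on $[0,\infty)$. The function $\sum_ka_k(u)z^k$ has mean $z$ over $u$, so it is not identically zero for a set of $u$ of positive measure. For these $u$ it is positive on $(0,\delta]$, being nondecreasing and analytic. Hence $P(A-S>x)$ is positive for $x\ge x_0$. It is also continuous there and tends to $0$, so $X$ is not discrete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{transfer} and Proposition \ref{growth}, $R$ is meromorphic, its poles are the points $p$, and $T(r,R)=O(r^d\log r)$. It has no zero in $\re s<0$, where $|\chi|<1$. It has none on the imaginary axis, by \eqref{wh}, because $R(0)=1$ and $X$ is nonlattice. By \eqref{wbound} and \eqref{wh}, its zeros are therefore exactly the roots $\tau$.

Apply (N3) to $R$, and write $L=R'/R$. A difference of order $d$ annihilates every polynomial of degree less than $d$, so
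\begin{equation}\label{diff}
\sum_{j=0}^d(-1)^j\binom djL(s-jt)=\sum_p\ell_t(p-s)-\sum_\tau\ell_t(\tau-s).
\end{equation}
We have $e_t(0,z)=1$ and $\partial_s\log e_t(s,z)=-\ell_t(z-s)=O(|z|^{-d-1})$ as $|z|\to\infty$, locally uniformly in $s$. This gives the absolute convergence. It also gives
\begin{equation}\label{prod}
\frac{\prod_\tau e_t(s,\tau)}{\prod_pe_t(s,p)}=R(s)\prod_{j=1}^d\Bigl(\frac{R(s-jt)}{R(-jt)}\Bigr)^{(-1)^j\binom dj},
\end{equation}
because both sides equal $1$ at $s=0$ and have the same logarithmic derivative by \eqref{diff}. For fixed $s$ we have $\chi(s-t)\to P(I=0)<1$ as $t\to\infty$, and so
\[
\frac{R(s-t)}{R(-t)}=\frac t{t-s}\cdot\frac{1-\chi(s-t)}{1-\chi(-t)}\longrightarrow1 .
\]
Thus \eqref{prod} tends to $R(s)$. Now \eqref{wh} and $m^+=w\kappa$ give \eqref{mainlst}.

If $E(S^2)<\infty$, expanding \eqref{wh} at $0$ along the imaginary axis gives
\begin{equation}\label{EW}
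E(W)=\frac{E(X^2)}{2\mu}-L(0).
\end{equation}
By \eqref{diff} at $s=0$, the equality in \eqref{mainmean} holds with $\varepsilon_t=\sum_{j=1}^d(-1)^j\binom djL(-jt)$. By \eqref{Rdef}, $L(-t)=E(Y\psi(Y))/E(\psi(Y))$, where $Y\sim\exp(t)$ and $\psi(x)=P(I>x)$. Since $\psi$ is nonincreasing, $\mathrm{Cov}(Y,\psi(Y))\le0$, and so $0\le L(-t)\le1/t$. The even and the odd terms of $\varepsilon_t$ therefore have opposite signs, and each group is at most $2^{d-1}/t$ in absolute value.
\end{proof}

\begin{remark}\rm
For a polynomial copula, $P(A-S>x)$ is an exponential polynomial on $[0,\infty)$. Then $R$ is rational, as in \cite{lewis}, and the limit in \eqref{mainlst} is the finite product $\prod(1-s/\tau)/\prod(1-s/p)$. For Erlang arrivals and the FGM copula, this replaces the linear system of \cite[Section 2.1]{dim}.
\end{remark}

\subsection{Maximum overlap time for the $M/G/1$ queue}
For Poisson arrivals no regularization is needed if the series in (A) converges well on all of $[0,1]$.

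\begin{theorem}\label{poisson}
Let $A\sim\exp(\lambda)$ and $\rho<1$. Assume (A) with $\delta=1$ and $\sum_kk\|a_k\|_1<\infty$. Put $g_k(s)=E(a_k(U)e^{-sS})$, $b_k=g_k(k\lambda)$ and $J=\{k\ge2:b_k\ne0\}$. Then
\begin{equation}\label{KP}
K(s)=\phi_S(s)+s\sum_{k\ge1}\frac{g_k(s)}{k\lambda-s},\qquad\kappa(s)=\phi_S(s)+s\sum_{k\ge1}\frac{g_k(s)-b_k}{k\lambda-s}.
\end{equation}
The roots of $K(s)=1$ in $\re s>0$ can be listed, with multiplicity, as $(\tau_k)_{k\in J}$, so that $\tau_k$ is real and simple for large $k$, and $\tau_k-k\lambda\sim-k\lambda b_k$ as $k\to\infty$ in $J$. Moreover,
\begin{equation}\label{plain}
m^+(s)=\frac{(1-\rho)s\,\kappa(s)}{(\lambda-s)(K(s)-1)}\prod_{k\in J}\frac{1-s/\tau_k}{1-s/(k\lambda)},
\end{equation}
and, if $E(S^2)<\infty$,
\begin{equation}\label{plainmean}
E(M)=\frac{\lambda\bigl(E(S^2)-2\,\mathrm{Cov}(S,A)\bigr)}{2(1-\rho)}+\sum_{k\in J}\Bigl(\frac1{\tau_k}-\frac1{k\lambda}\Bigr)+E(S)-\frac1\lambda+\sum_{k\ge1}\frac{b_k}{k\lambda}.
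\end{equation}
\end{theorem}
\begin{proof}
We have $P(A>x\mid U)=\sum_ka_k(U)e^{-k\lambda x}$ for all $x\ge0$. This gives $N(s)=\sum_kb_k/(k\lambda-s)$ and \eqref{KP}. It also gives
\[
P(A-S>W+x)=\sum_kb_kw(k\lambda)e^{-k\lambda x}.
\]
Given $U$, the variable $A$ has no atoms, so this sum equals $\pi_0$ at $x=0$. By \eqref{Rdef},
\[
f(s):=1-\chi(s)=1-\sum_{k\ge1}\frac{c_k}{k\lambda-s},\qquad c_k=\frac{k\lambda b_kw(k\lambda)}{\pi_0},\qquad\sum_k|c_k|<\infty .
\]
The zeros of $f$ are the roots $\tau$ and a simple zero at $0$. Since $a_1\ge0$ and $\int_0^1a_1=1$, we have $b_1>0$. So the poles of $f$ are $\lambda$ and $k\lambda$, $k\in J$, all simple.

Let $\Delta_k$ be the disc $|s-k\lambda|<\lambda/4$. By dominated convergence, $f(s)\to1$ as $|s|\to\infty$ outside these discs. Hence all large zeros lie in the discs. By the argument principle, for large $k$ the function $f$ has as many zeros as poles in $\Delta_k$, and also in $|s|<(k+\frac12)\lambda$. Pairing the zero $0$ with the pole $\lambda$, we obtain the listing, with $\tau_k$ the only zero in $\Delta_k$ for large $k\in J$. This zero is real by conjugation symmetry.

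Dominated convergence also shows that $f(s)+c_k/(k\lambda-s)\to1$ uniformly on $\Delta_k$. So $k\lambda-\tau_k\sim c_k$, and $c_k\sim k\lambda b_k$ because $w(k\lambda)\to\pi_0$. In particular $\sum_{J}|\tau_k-k\lambda|<\infty$. Since
\[
\frac{1-s/(\tau_k+t)}{1-s/(k\lambda+t)}=1+\frac{s(\tau_k-k\lambda)}{(\tau_k+t)(k\lambda+t-s)},
\]
the product of these factors over $J$ tends to $1$ as $t\to\infty$. Theorem \ref{main} with $d=1$ now gives
\[
R(s)=\frac\lambda{\lambda-s}\prod_{k\in J}\frac{1-s/\tau_k}{1-s/(k\lambda)},
\]
and \eqref{plain} follows from $\lambda\mu=1-\rho$. For \eqref{plainmean}, insert this product in \eqref{EW} and use $E([X]^+)=N(0)-\mu$.
\end{proof}

\begin{remark}\rm
For the FGM copula, $a_2(u)=\theta(1-2u)$, $a_1=1-a_2$, and the other $a_k$ vanish. In the notation of \cite{dim}, $g_2=\theta g^*$ and $g_1=\phi_S-\theta g^*$. If $\theta\ne0$ and $S$ is not constant, then $J=\{2\}$, and \eqref{plain} is the LST of \cite[Theorem 2]{dim} with its two constants substituted.

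Theorem \ref{poisson} also applies to the AMH copula with $|\theta|<1$, and to the Frank copula with $0<|\theta|<\pi$. Their denominators can vanish only if $|1-v|\ge1/|\theta|$ and only if $e^{-\theta v}\le0$, respectively. So $\partial_uC$ is analytic on a disc about $v=1$ of radius greater than $1$, and $\tau_k-k\lambda$ decays at least geometrically. The remaining parameters are covered by Theorem \ref{main}.
\end{remark}

\subsection{On the sharpness of the result}
We first show that smoothness cannot replace condition (A).

\begin{proposition}\label{smooth}
Let $A\sim\exp(1)$ and $S\sim\exp(2)$. There is a copula with a positive density in $C^\infty([0,1]^2)$ for which $K$ is meromorphic, with the same roots and poles as under independence, but \eqref{mainlst} is false.
\end{proposition}
\begin{proof}
Write $\hat f(s)=\int_0^\infty e^{sx}f(x)\,dx$. Take a real, nonzero $C^\infty$ function $\zeta$ with compact support in $(0,\infty)$ and $\hat\zeta(0)=\hat\zeta(1)=0$. For small $\epsilon>0$ put
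\[
\xi=\sum_{n\ge1}\frac{\epsilon^n\zeta^{*n}}{n!},\qquad\eta(x)=e^{-x}\int_0^xe^y\xi(y)\,dy,\qquad q=\frac12\Bigl(1-\frac d{dx}\Bigr)\Bigl(4-\frac d{dx}\Bigr)\eta .
\]
Placing all derivatives on one convolution factor shows that $\sup_xe^{cx}|\xi^{(j)}(x)|=O(\epsilon)$ for every $c$ and $j$. We have $\hat\xi=e^{\epsilon\hat\zeta}-1$, so $\hat\xi(1)=0$ and $\eta(x)=-e^{-x}\int_x^\infty e^y\xi(y)\,dy$. Hence $\eta$ and $q$ obey the same bounds as $\xi$. They vanish near $0$, and
\[
\hat q(s)=\frac{(1+s)(4+s)}{2(1-s)}\bigl(e^{\epsilon\hat\zeta(s)}-1\bigr),\qquad\hat q(0)=0 .
\]
So for small $\epsilon$ the function $1+(1-2u)e^xq(x)$, with $x=-\log(1-v)$, is a positive $C^\infty$ copula density on $[0,1]^2$. Since $E((1-2U)e^{-sS})=2s/((2+s)(4+s))$, its kernel satisfies
\[
K(s)-1=\frac{s(1+s)}{(2+s)(1-s)}+\frac{2s\,\hat q(s)}{(2+s)(4+s)}=\frac{s(1+s)}{(2+s)(1-s)}\,e^{\epsilon\hat\zeta(s)} .
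\]
The roots and poles do not depend on $\epsilon$. Formula \eqref{mainlst} would give $w(s)=\frac{2+s}{2(1+s)}e^{-\epsilon\hat\zeta(s)}$. But $e^{-\epsilon\hat\zeta}$ is entire, nonconstant and bounded on the left half-plane. By Liouville's theorem it is unbounded on the right half-plane, which contradicts $|w|\le1$.
\end{proof}

Next we ask when a finite product suffices, that is, when $R$ is rational. Condition (A) is not assumed in the equivalence below.

\begin{theorem}\label{finite}
Let $A\sim\exp(\lambda)$. For any copula $C$ the following are equivalent.
\begin{itemize}
\item[(i)] $R$ is rational for every service distribution on $[0,\infty)$ with $\rho<1$.
\item[(ii)] For $0<z\le1$, the function $u-C(u,1-z)$ is a linear combination, with coefficients depending on $u$, of finitely many fixed functions $z^\omega(\log z)^j$, where $\omega\in\mathbb C$ and $j\ge0$ is an integer.
\end{itemize}
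Under (A), they hold if and only if $C(u,v)$ is a polynomial in $v$ of degree bounded in $u$.
\end{theorem}
\begin{proof}
Call the degree of the minimal polynomial annihilating an exponential polynomial its \emph{order}. By Lemma \ref{transfer}, $R$ is rational if and only if $\Psi(x)=P(A-S>x)$ is an exponential polynomial on $[0,\infty)$. The order of $\Psi$ is then the number of poles of $N$. Put
\[
H_u(x)=P(U\le u,A>x)=u-C(u,1-e^{-\lambda x}).
\]
Statement (ii) says that all the $H_u$ lie in one finite-dimensional, translation-invariant space $\mathcal E$ of exponential polynomials. If $S=y_i$ when $U\in(u_{i-1},u_i]$, where $0=u_0<\dots<u_m=1$, then
\begin{equation}\label{step}
\Psi(x)=\sum_{i=1}^mf_i(x+y_i),\qquad f_i=H_{u_i}-H_{u_{i-1}} .
\end{equation}

Assume (ii). By \eqref{step}, $\Psi\in\mathcal E$ when $F^{-1}$ is a step function. Approximating a general $F^{-1}$ by step functions, we obtain elements of $\mathcal E$ that converge to $\Psi$ at its continuity points. Since $\mathcal E$ has finite dimension and $\Psi$ is right-continuous, $\Psi\in\mathcal E$. This proves (i).

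Assume (i). For $S=y\mathbf 1(U>u)$ with $0<y<1/\lambda$, we have $\Psi(x)=D(x)+e^{-\lambda(x+y)}$, where $D(x)=H_u(x)-H_u(x+y)$. So $D$ is an exponential polynomial. Then $H_u(x)=\sum_{j\ge0}D(x+jy)$ lies in the finite-dimensional span of the translates of $D$. Thus each $H_u$ is an exponential polynomial, and its exponents are nonzero because it tends to $0$.

It remains to find a common annihilator. Let $\mathcal Q$ be the set of nondecreasing functions $F^{-1}:(0,1)\to[0,1/(2\lambda)]$, which is complete in the $L^1$ metric. Let $\mathcal Q_n$ be the subset on which $\Psi$ has order at most $n$. The Taylor coefficients $E(([A-S]^+)^{k+1})/(k+1)!$ of $N$ at $0$ are continuous on $\mathcal Q$, by dominated convergence. By Kronecker's theorem \cite[Chapter XV]{gant}, the number of poles of a rational function that is regular at $0$ and vanishes at infinity equals the rank of the Hankel matrix of its Taylor coefficients. Hence $\mathcal Q_n$ is closed. Since $\mathcal Q=\bigcup_n\mathcal Q_n$, Baire's theorem shows that some $\mathcal Q_n$ contains a ball.

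Take any finite set of points of $(0,1)$. It is contained in a partition $(u_i)$ for which the step functions with values $y_1<\dots<y_m$ lie in this ball for all $(y_i)$ in a nonempty open subset of $\mathbb R^m$. For each exponent $\omega$ occurring in the $f_i$, let $x^je^{-\omega x}$ be the term with the largest $j$ among all the $f_i$, and let $c_i$ be its coefficient in $f_i$. Its coefficient in \eqref{step} is $\sum_ic_ie^{-\omega y_i}$. This analytic function of $(y_i)$ is not identically zero, because $\omega\ne0$. Choose $(y_i)$ so that none of these finitely many coefficients vanishes. The minimal annihilator of $\Psi$ then annihilates every $f_i$, and hence every $H_{u_i}$. So any finitely many $H_u$ have a common annihilator of degree at most $n$. Choose a finite family whose minimal common annihilator has the largest degree. That polynomial annihilates all the $H_u$, which proves (ii).

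Finally, under (A) we have $H_u(x)=\sum_ke^{-k\lambda x}\int_0^ua_k$ for large $x$. If $P(-d/dx)$ annihilates all the $H_u$, then $P(k\lambda)\int_0^ua_k=0$ for all $k$ and $u$. So only finitely many $a_k$ are nonzero. By analyticity of $H_u$, the resulting finite expansion holds for all $x\ge0$. The converse is clear.
\end{proof}

Apart from the independence copula, the four families of our table are not polynomial in $v$. So for each such copula there is a service distribution for which \eqref{mainlst} has infinitely many factors.

\section{The minimum overlap time}\label{smin}
The smaller of the overlap times of customer $n$ with its two neighbours is $V_n=\min(W_n,W_{n+1})$. Let $V$ be its steady-state version. The reduction of $V$ to $W$ used below is that of \cite[Theorem 3.2]{boxpen}.

\begin{theorem}
Under the assumptions of Theorem \ref{main}, and for the same $s$,
\[
E(e^{-sV})=\frac{\mu s\,(2-\kappa(s))}{K(s)-1}\ \lim_{t\to\infty}\frac{\prod_\tau e_t(s,\tau)}{\prod_pe_t(s,p)} .
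\]
If $E(S^2)<\infty$, then $E(V)=E(M)-2E([X]^+)$.
\end{theorem}
\begin{proof}
The pair $(V_n,M_n)$ is a rearrangement of $(W_n,W_{n+1})$. Hence $E(e^{-sV})=2w(s)-m^+(s)=w(s)(2-\kappa(s))$ and $E(V)=2E(W)-E(M)$. Now use Lemma \ref{dec} and the expression for $w$ found in the proof of Theorem \ref{main}.
\end{proof}

\section{A more general case}\label{sgen}
Now let $C$ be any copula, for example a Gaussian or a Gumbel copula. We do not claim an exact product here, and Proposition \ref{smooth} shows that \eqref{mainlst} can fail. However, (A) can be restored by changing the dependence only for the longest interarrival times.

For $0<\delta<1$, let $Z_\delta=Z$ if $Z>\delta$ and $Z_\delta=\delta Z'$ otherwise, where $Z'$ is uniform on $(0,1)$ and independent of $(U,Z)$. Then $Z_\delta$ is uniform. Let $C_\delta$ be the copula of $(U,1-Z_\delta)$, and mark the quantities of the corresponding queue with the subscript $\delta$.

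\begin{theorem}\label{approx}
Let $C$ be any copula, $A$ matrix-exponential, $\rho<1$ and $E(S^2)<\infty$. Then $m_\delta^+$ and $E(M_\delta)$ are given by Theorem \ref{main}, with all poles among $\lambda_1,\dots,\lambda_d$. Put $\sigma=\sqrt{\mathrm{Var}(S)}+2\sqrt{\mathrm{Var}(A)}$ and $\sigma_\delta^2=2\delta\,\mathrm{Var}(A\mid Z\le\delta)$. For $\re s\ge0$,
\[
|m^+(s)-m^+_\delta(s)|\le|s|\Bigl(1+\frac{4\sigma}\mu\Bigr)\sigma_\delta,\qquad|E(M)-E(M_\delta)|\le\Bigl(1+\frac{4\sigma}\mu\Bigr)\sigma_\delta .
\]
Here $\sigma_\delta\to0$ as $\delta\to0$, and $\sigma_\delta=\sqrt{2\delta}/\lambda$ if $A\sim\exp(\lambda)$.
\end{theorem}
\begin{proof}
For $z\le\delta$ we have $P(Z_\delta\le z\mid U)=zP(Z\le\delta\mid U)/\delta$. So $C_\delta$ satisfies (A), and only $Q_1$ appears in \eqref{series}.

Given $Z\le\delta$, the variables $A$ and $A_\delta$ are independent and identically distributed, and otherwise they are equal. So $Y=X_\delta-X$ has mean $0$ and variance $\sigma_\delta^2$. We have $\sigma_\delta^2\le2E(A^2\mathbf 1(Z\le\delta))\to0$, and the exponential case follows from lack of memory. Also $\epsilon:=\sigma_\delta/\sigma\le1$.

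Realize $W$, $W_\delta$ and $W'$ as the suprema of the random walks with increments $X$, $X+Y$ and $X+Y/\epsilon$, built from the same independent copies of $(X,Y)$. Since $X+Y=(1-\epsilon)X+\epsilon(X+Y/\epsilon)$, we have $W_\delta\le W+\epsilon W'$. By Kingman's bound \cite{kingman}, the mean supremum of a random walk with drift $-\mu$ is at most the variance of its increment divided by $2\mu$. As $\mathrm{Var}(X+Y/\epsilon)\le4\sigma^2$, we get $E([W_\delta-W]^+)\le2\sigma\sigma_\delta/\mu$. The same argument applies with $X$ and $X_\delta$ interchanged. Adding one further copy of $([X]^+,[X_\delta]^+)$, as in Lemma \ref{dec}, gives a coupling with $E|M-M_\delta|\le(1+4\sigma/\mu)\sigma_\delta$. Both bounds follow.
\end{proof}

We turn to the direction of the effect of dependence. M\"uller \cite{muller} showed that stronger positive dependence reduces $W$ in the increasing convex order. With Poisson arrivals and a stronger notion of dependence, the comparison with independence holds in the usual stochastic order $\le_{st}$. Call $C$ \emph{right tail increasing} if $P(U>u\mid1-Z>v)$ is nondecreasing in $v$ for every $u$, and \emph{right tail decreasing} if it is nonincreasing \cite{nelsen}. For the FGM copula this probability is $(1-u)(1+\theta uv)$, so the two cases are $\theta\ge0$ and $\theta\le0$.

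\begin{theorem}\label{order}
Let $A\sim\exp(\lambda)$ and $\rho<1$. Let $W^{0}$ and $M^{0}$ refer to the $M/G/1$ queue with the same marginals and no dependence, with $W^0$ independent of $(S,A)$. If $C$ is right tail increasing, then
\[
W\le_{st}W^0,\qquad M\le_{st}W^0+[S-A]^+,\qquad E(M)\le E(M^0).
\]
If $C$ is right tail decreasing, all three inequalities are reversed.
\end{theorem}
\begin{proof}
For real $x$ put $\Gamma(x)=P(X\le x)-\lambda E([x-X]^+-[x-S]^+)$. Since $[x-X]^+-[x-S]^+=\int_0^A\mathbf 1(S\le x+a)\,da$,
\[
\Gamma(x)=\int_0^\infty\lambda e^{-\lambda a}\bigl[P(S\le x+a\mid A=a)-P(S\le x+a\mid A>a)\bigr]da .
\]
Let $C$ be right tail increasing. Then $e^{\lambda a}P(S\le y,A>a)$ is nonincreasing in $a$. Differentiating gives $P(S\le y\mid A=a)\ge P(S\le y\mid A>a)$ for almost every $a$, first for all rational $y$ and then for all $y$ by right-continuity. Hence $\Gamma\ge0$. Under independence $\Gamma=0$.

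For $x\ge0$ we have $[x-W-X]^+=[x-[W+X]^+]^++[-W-X]^+$, whose mean is $E([x-W]^+)+\mu$. Also $P(W+X\le x)=F_W(x)$, where $F_W$ is the distribution function of $W$. Substituting in $E(\Gamma(x-W))$, we obtain
\[
F_W(x)=1-\rho+E(\Gamma(x-W))+\lambda\int_0^xF_W(x-y)P(S>y)\,dy .
\]
So the bounded function $F_W-F_{W^0}$ solves a renewal equation with a nonnegative forcing term and a nonnegative kernel of mass $\rho<1$. Iterating gives $F_W\ge F_{W^0}$, and Lemma \ref{dec} gives the second inequality. For the third, note that
\[
E([S-A]^+)=\int_0^\infty\bigl[P(S>x)-P(S>x,A>x)\bigr]dx
\]
and that $P(S>x,A>x)\ge P(S>x)P(A>x)$. In the decreasing case every inequality is reversed.
\end{proof}

\section{Numerical results}\label{snum}
We illustrate Theorem \ref{poisson} with $A\sim\exp(1)$ and $S\sim\exp(2)$. No proof depends on these values. For the AMH copula, \eqref{KP} becomes
\[
K(s)=\frac2{(2+s)(1-s)}-2s^2\sum_{j\ge1}\frac{\theta^j}{(2j+s)(2j+2+s)(j-s)(j+1-s)} .
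\]
Keeping only the term $j=1$ gives the FGM kernel with the same $\theta$. Solving $K(s)=1$ and using \eqref{plainmean}, we find the following approximate values.
\[
\begin{array}{l|l|c}
\text{Copula}&\text{Roots }\tau_2,\tau_3,\dots&E(M)\\ \hline
\text{Independence}&\text{none}&0.6667\\
\text{FGM, }\theta=1/2&1.889&0.5461\\
\text{AMH, }\theta=1/2&1.912,\ 2.962,\ 3.982,\ 4.991,\ \dots&0.5345
\end{array}
\]
The roots approach the integers quickly, so a few factors of \eqref{plain} already give a good approximation. Positive dependence lowers $E(M)$, because a long service time tends to be followed by a long gap before the next arrival. This agrees with Theorem \ref{order} and with \cite{muller}. It corrects the discussion in \cite[Section 5]{dim}, where $E(M)$ is reported to increase with $\theta$.

\begin{thebibliography}{99}
\bibitem{albteu} H. Albrecher and J. L. Teugels. Exponential behavior in the presence of dependence in risk theory. \emph{Journal of Applied Probability}, 43(1):257--273, 2006.
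\bibitem{asm} S. Asmussen. \emph{Applied Probability and Queues}. Springer, 2nd edition, 2003.
\bibitem{badila} E. S. Badila, O. J. Boxma, and J. A. C. Resing. Queues and risk processes with dependencies. \emph{Stochastic Models}, 30:390--419, 2014. arXiv:1310.3650.
\bibitem{boxpen} O. Boxma and J. Pender. Overlap times in the G/G/1 queue via Laplace transforms. \emph{Queueing Systems}, 109(1):10, 2025.
\bibitem{cossette} H. Cossette, E. Marceau, and F. Marri. Analysis of ruin measures for the classical compound Poisson risk model with dependence. \emph{Scandinavian Actuarial Journal}, 2010(3):221--245, 2010.
\bibitem{dim} I. Dimitriou. On the overlap times in queues with dependence under a Farlie-Gumbel-Morgenstern copula. arXiv:2509.14100, 2025.
\bibitem{gant} F. R. Gantmacher. \emph{The Theory of Matrices}, volume 2. Chelsea, 1959.
\bibitem{hayman} W. K. Hayman. \emph{Meromorphic Functions}. Clarendon Press, 1964.
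\bibitem{kingman} J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49:315--324, 1962.
\bibitem{kkp} A. Kuznetsov, A. E. Kyprianou, and J. C. Pardo. Meromorphic L\'evy processes and their fluctuation identities. \emph{Annals of Applied Probability}, 22:1101--1135, 2012. arXiv:1004.4671.
\bibitem{kp} A. Kuznetsov and X. Peng. On the Wiener--Hopf factorization for L\'evy processes with bounded positive jumps. \emph{Stochastic Processes and their Applications}, 122:2610--2638, 2012. arXiv:1108.3008.
\bibitem{lewis} A. L. Lewis and E. Mordecki. Wiener--Hopf factorization for L\'evy processes having positive jumps with rational transforms. \emph{Journal of Applied Probability}, 45:118--134, 2008.
\bibitem{muller} A. M\"uller. On the waiting times in queues with dependency between interarrival and service times. \emph{Operations Research Letters}, 26:43--47, 2000.
\bibitem{nelsen} R. B. Nelsen. \emph{An Introduction to Copulas}. Springer, 2nd edition, 2006.
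\bibitem{newman} L. Newman and J. Pender. When lines become contagious: analyzing the spread of infection in the M/M/1 queue. arXiv:2610.09019, 2026.
\bibitem{palomo} S. Palomo and J. Pender. The maximum overlap time in the M/M/1 queue. \emph{Statistics \& Probability Letters}, 219:110322, 2025.
\end{thebibliography}
\end{document}
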